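# An information threshold for the stability of particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stationary hidden Markov model whose signal decorrelates in $L^2$ at rate $\rho^k$, with $n$ observations drawn from the model. It is shown that $\Gamma=2\log(1/\rho)$ is a sharp worst-case threshold for the information per observation. If the observation density is positive and the mutual information rate is below $\Gamma$, the filter forgets absolutely continuous initial laws, and subexponentially many particles estimate the likelihood consistently. If the observation channel has capacity below $\Gamma$, and finite Rényi capacity of some order above one, polynomially many particles suffice, with constants independent of the state space. For every channel of capacity above $\Gamma$, some signal with the same $\rho$ has an unstable filter, and another requires exponentially many particles. For observations taking $q<\rho^{-2}$ values, the worst-case number of particles is $n^{1+(\log q)/\Gamma}$, up to arbitrarily small powers of $n$. No drift, minorization or majorization condition is assumed.

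## 1. Introduction

A particle filter is useful on long observation records only if the population it needs grows slowly with the length of the record. Whiteley (2013) showed that linear growth is enough on noncompact spaces, under a multiplicative drift condition and local two-sided bounds on the transition kernel. Such a drift suppresses remote states faster than any fixed exponential rate, so the selection step can never outweigh it. This leaves open what happens when the signal mixes at a finite exponential rate and the two effects compete.

We determine the outcome when the signal is known only to have a spectral gap. If correlations decay like $\rho^k$, then in $k$ steps the signal spreads a concentrated distribution over a set roughly $\rho^{-2k}$ times larger. Conditioning concentrates it again, by the exponential of the information received. Comparing these two rates turns out to give the exact threshold. Below it, and under the conditions on the observations stated in the abstract, the filter is stable and the particle cost is subexponential or polynomial. Above it, both properties fail for suitable signals, whatever the observation channel. The transition probabilities may be mutually singular, and the quantitative bounds do not involve the dimension.

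The main restrictions are that the data come from the model and that the particles start from the stationary law. Our results therefore do not contain those of Whiteley (2013), which hold for deterministic records. Sharpness is meant in the worst case over signals, including nonreversible ones, and nothing is claimed at the threshold itself.

Section 2 introduces the model and reviews earlier work. Section 3 summarizes the results and applies them to some observation models. Precise statements are in Section 4 and proofs in Section 5.

## 2. Setting

### 2.1. Hidden Markov models and information

Let $\mathsf X$ and $\mathsf Y$ be standard Borel spaces. The signal $(X_n)$ is a Markov chain on $\mathsf X$ with kernel $M$ and invariant probability $\mu$. Given the signal, the observations $Y_n$ are independent, with densities $g(X_n,y)$ with respect to a $\sigma$-finite measure $dy$. We write $\mathbb P$ for the law with $X_0\sim\mu$, and $\mathbb P_\nu$ for the law with $X_0\sim\nu$. The corresponding conditional laws of $X_n$ given $Y_{0:n-1}$ are $\pi_n$ and $\pi_n^\nu$. The likelihood is
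$$Z_n=\prod_{p=0}^{n-1}\lambda_p,\qquad \lambda_p=\pi_p(g(\cdot,Y_p)).$$

The norm of $L^\alpha(\mu)$ and its operator norm are both written $\|\cdot\|_\alpha$. The total variation norm $\|\cdot\|_{TV}$ equals $2$ for the difference of singular probabilities. The adjoint $M^*$ is the kernel of the time-reversed signal, and $(\mu,M^*,g)$ is called the *reversed model*.

Let $I_k=I(X_{0:k-1};Y_{0:k-1})$ be the mutual information under $\mathbb P$. This sequence is subadditive, and $\bar I=\lim_k I_k/k\le I_1$ is the *information rate*.

A *sensor* is a family of probability densities $\chi(s,\cdot)$ on $\mathsf Y$. A model uses this sensor if $g(x,y)=\chi(H(x),y)$ for some map $H$. The capacity $C(\chi)$ is the supremum of the mutual information between input and output over finitely supported input laws. For $\alpha>1$, the Rényi capacity is
$$C_\alpha(\chi)=\inf_r\sup_s\frac1{\alpha-1}\log\int\chi(s,y)^\alpha r(y)^{1-\alpha}\,dy,$$
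where $r$ ranges over positive probability densities. If $C_\alpha(\chi)$ is finite for some $\alpha>1$, then $C_\alpha(\chi)\downarrow C(\chi)$ as $\alpha\downarrow1$ [Nakiboğlu (2019)]. Finiteness is automatic when the input or output alphabet is finite.

### 2.2. Particle filtering

We study the bootstrap filter. Draw $\xi_0^1,\dots,\xi_0^N$ independently from $\mu$. At time $n\ge1$, each particle independently selects a parent $\xi_{n-1}^j$ with probability proportional to $g(\xi_{n-1}^j,Y_{n-1})$, and moves from it according to $M$. If all weights vanish, parents are selected uniformly. Set
$$\pi_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i},\qquad Z_n^N=\prod_{p=0}^{n-1}\pi_p^N(g(\cdot,Y_p)).$$
From now on $\mathbb P$ includes the randomness of the algorithm.

We say that $N=N_n$ particles *suffice* if $Z_n^N/Z_n\to1$ and $\pi_n^N(\varphi)-\pi_n(\varphi)\to0$ in probability as $n\to\infty$, for every bounded measurable $\varphi$. They *fail* if $Z_n^N/Z_n\to0$ in probability.

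### 2.3. Existing stability results

Under uniform mixing, Del Moral and Guionnet (2001) obtained time-uniform error bounds, and Cérou, Del Moral and Guyader (2011) obtained a linear bound on the relative variance of $Z_n^N$. Whiteley (2013) and Douc, Moulines and Olsson (2014) controlled variances on noncompact spaces. Del Moral, Gerber and Jasra (2026) proved time-uniform errors of order $N^{-1/2}$ for time-homogeneous Feynman–Kac models under Lyapunov conditions. These results all rest on global or local two-sided kernel bounds. Eberle and Marinelli (2013) used functional inequalities instead, for samplers whose mutations preserve the current target. For a single importance sampling step, exponential costs were identified by Bickel, Li and Bengtsson (2008) and Chatterjee and Diaconis (2018).

For the exact filter, van Handel (2009) proved stability when $g>0$ and the signal is ergodic in total variation. Tong and van Handel (2014) extended this to a local form of ergodicity. Tail triviality of the signal is not enough [van Handel (2012)], and infinitely many observed components can produce a phase transition [Rebeschini and van Handel (2015)]. Kim and Mehta (2024) derived stability from Poincaré-type inequalities that involve the filter. Our mixing assumption concerns the signal alone and does not imply ergodicity in total variation. To our knowledge, no sharp criterion was previously available under this assumption, for either the exact filter or the particle filter.

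Several ideas below are borrowed. The $h$-functions are those of Whiteley (2013). Proposition 1 bounds an information measure of Sibson (1969), and is akin to channel resolvability [Han and Verdú (1993)]. Proposition 2 adapts the comparison of entropy and spectral radius for random walks on groups [Avez (1976)]. The square-root Lyapunov function used for Theorem 1 follows Hairer, Mattingly and Scheutzow (2011). The example in Theorem 3 is inspired by random tree codes [Jelinek (1969)] and by the random scenery example of van Handel (2012).

## 3. Summary and applications

In this section we assume only that
$$\|M^k-\mu\|_2\le A\rho^k\quad(k\ge1),\tag{1}$$
where $A\ge1$ and $0<\rho<1$, and we put $\Gamma=2\log(1/\rho)$. Condition (1) holds for reversible geometrically ergodic chains [Roberts and Rosenthal (1997)]. When $A=1$, it passes to products of any number of independent copies, finite or countable.

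*The threshold for a given sensor.* Let $\chi$ have finite Rényi capacity of some order above one.

- If $C(\chi)<\Gamma$, choose $\alpha\in(1,2]$ with $C_\alpha(\chi)<\Gamma$. By Theorem 2, $n^\gamma$ particles suffice for every $\gamma>\alpha/(\alpha-1)$. The error bound is uniform over all signals satisfying (1) and all maps $H$.
- If $C(\chi)>\Gamma$, Theorem 3 gives a signal satisfying (1), for some $A$, on which $e^{cn}$ particles fail. The filter of its time reversal is unstable.

### 3.1. Observations with finitely many values

Suppose that $\mathsf Y$ has $q\ge2$ elements. Taking $r$ uniform gives $C_\alpha\le\log q$ for all $\alpha$. If $\log q<\Gamma$, Theorem 2(ii) applies with any $\alpha<1+\Gamma/\log q$. Thus $n^\gamma$ particles suffice whenever
$$\gamma>1+\frac{\log q}{\Gamma}.$$
By Theorem 4, every exponent strictly below this value fails for some model. As $\Gamma$ decreases to $\log q$, the worst-case exponent therefore rises to two. For $\Gamma<\log q$ the worst-case cost is exponential, by Theorem 3 applied to the noiseless sensor.

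### 3.2. Additive Gaussian noise

Let $Y_n=H(X_n)+\sigma\zeta_n$, where the $\zeta_n$ are standard normal vectors of any dimension. Then $\bar I\le\mu(|H-\mu(H)|^2)/(2\sigma^2)$. Theorems 1(i) and 2(i) apply as soon as this signal-to-noise ratio is below $\Gamma$, even for unbounded $H$.

For bounded $H$, put $s=\sup|H|^2/(2\sigma^2)$. Taking $r$ to be the noise density gives $D=\alpha s$ in (H3) below, and (H4) holds with $J=4s$. If $s<\Gamma$, the filter is exponentially stable and the particle cost is polynomial. If $2s<\Gamma$, the expected asymptotic standard deviation of $\pi_n^N(\varphi)$ is also bounded in time. No constant depends on either dimension, and the observations are not confined to a compact set.

## 4. Stability under an information constraint

### 4.1. Definitions and assumptions

For $y\in\mathsf Y^j$, define
$$Q^y\varphi(x)=\mathbb E\Big[\varphi(X_j)\prod_{i<j}g(X_i,y_i)\,\Big|\,X_0=x\Big],\qquad L^y\varphi(x)=\mathbb E\Big[\varphi(X_0)\prod_{i<j}g(X_i,y_i)\,\Big|\,X_j=x\Big].$$
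The density of $\pi_n$ with respect to $\mu$ is $u_n=L^{Y_{0:n-1}}1/Z_n$. For $p\le n$, put
$$h_{p,n}=\frac{Q^{Y_{p:n-1}}1}{\lambda_p\cdots\lambda_{n-1}},\qquad \hat h_n=\max_{0\le p\le n}h_{p,n}(X_p),$$
with $h_{n,n}=1$. The law of $X_p$ given $Y_{0:n-1}$ is $h_{p,n}\pi_p$.

**(H1)** Inequality (1) holds.

**(H2)** There are $\Gamma>0$, $A'\ge1$ and numbers $a_k\in(0,1]$ such that, for all $k\ge1$,
$$\|1_EM^k1_F\|_2\le A'e^{-\Gamma k/2}\quad\text{whenever }\mu(E),\mu(F)\le a_k.$$
Here the indicators act as multiplication operators.

**(H3)** There are $\alpha>1$, $D\ge0$ and a positive probability density $r$ such that
$$\sup_x\int g(x,y)^\alpha r(y)^{1-\alpha}dy\le e^{(\alpha-1)D},\qquad \max(1,\alpha-1)\,D<\Gamma.$$
We then write $\theta=1-1/\alpha$.

**(H4)** For some $J<\infty$, the relative entropy of $g(x,\cdot)$ with respect to $g(x',\cdot)$ is at most $J$ for all $x,x'$.

#### 4.1.1. Comments on the assumptions

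Assumption (H1) implies (H2) with $\Gamma=2\log(1/\rho)$, $A'=A+1$ and $a_k=\rho^k$. This is the case used in Section 3. We state (H2) separately because it concerns only small sets and may hold with a larger $\Gamma$; compare the tail norm of Gong and Wu (2006). If a power of $M$ is compact on $L^2(\mu)$, then (H2) holds for every $\Gamma$ and the threshold is infinite.

Assumption (H4) is a quantitative form of positivity of $g$. All four assumptions, and the value of $\bar I$, are unchanged in the reversed model. In Sections 4.3 and 4.4, $c$ denotes a finite positive constant depending only on the constants in the assumptions invoked.

### 4.2. Uniform controls

The following drift inequality for densities takes the place of a drift condition on the state space.

**Lemma 1.** *Assume (H2)–(H3). There are an integer $k\ge1$ and $B\ge1$, depending only on the constants therein, with the following properties. Let $K^y$ stand for either $Q^y$ or $L^y$. For every positive multiple $\ell$ of $k$ and every $j\ge0$,*
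$$\int_{\mathsf Y^\ell}\|K^y\varphi\|_\alpha dy\le\tfrac12\|\varphi\|_\alpha+2B\|\varphi\|_1,\qquad \int_{\mathsf Y^j}\|K^y1\|_\alpha dy\le2B.\tag{2}$$

**Proposition 1.** *Assume (H2)–(H3). For all $p\le n$, we have $\mathbb E\|u_n\|_\alpha\le2B$ and*
$$\mathbb E\big[h_{p,n}(X_p)^\theta\big]\le\mathbb E\big[\pi_p(h_{p,n}^\alpha)^{1/\alpha}\big]\le2B.$$

**Proposition 2.** *Assume (H1)–(H2), $g>0$ and $\bar I<\Gamma$. Then the sequence $u_n(X_n)$ is tight, and $n^{-1}\log\hat h_n\to0$ in probability.*

### 4.3. Filter stability

**Theorem 1.** *Assume (H1)–(H2).*

*(i) If $g>0$ and $\bar I<\Gamma$, then $\mathbb E_\nu\|\pi_n^\nu-\pi_n\|_{TV}\to0$ for every $\nu\ll\mu$.*

*(ii) If (H3)–(H4) hold, then for every $\nu\ll\mu$ and $n\ge0$,*
$$\mathbb E_\nu\|\pi_n^\nu-\pi_n\|_{TV}\le c\,\|d\nu/d\mu\|_\alpha\,e^{-n/c}.$$

### 4.4. Particle bounds

**Theorem 2.** *(i) Assume (H1)–(H2), $g>0$ and $\bar I<\Gamma$. For every $\varepsilon>0$, any $N_n\ge e^{\varepsilon n}$ particles suffice.*

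*(ii) Assume (H2)–(H3). For all $n,N\ge1$, $\varepsilon>0$ and $|\varphi|\le1$,*
$$\mathbb P\Big(\Big|\frac{Z_n^N}{Z_n}-1\Big|+|\pi_n^N(\varphi)-\pi_n(\varphi)|>\varepsilon\Big)\le\frac c\varepsilon\Big(\frac n{N^\theta}\Big)^{1/(1+\theta)}.$$
*In particular, $N_n$ particles suffice if $N_n/n^{\alpha/(\alpha-1)}\to\infty$.*

Part (ii) allows $g$ to vanish and to be unbounded.

Next define
$$\sigma_n^2(\varphi)=\sum_{p=0}^n\pi_p(\psi_{p,n}^2),\qquad \psi_{p,n}=\frac{Q^{Y_{p:n-1}}(\varphi-\pi_n(\varphi))}{\lambda_p\cdots\lambda_{n-1}}.$$
This is the variance in the central limit theorem for $\pi_n^N(\varphi)$ given the data, which holds, for example, when each $g(\cdot,y)$ is positive and bounded [Del Moral (2004), Proposition 9.4.2].

**Proposition 3.** *Assume (H1)–(H4) with $\alpha>2$. Then $\sup_n\mathbb E\,\sigma_n(\varphi)\le c$ for all $0\le\varphi\le1$.*

We do not claim time-uniform accuracy for a single run with fixed $N$. Two overlapping runs do achieve it. For $N\ge2$, let $m=\lceil(\log N)^2\rceil$. Start a new particle filter from $\mu$ at every multiple of $m$, keep it for $2m$ steps, and let $\tilde\pi_n^N$ be the output of the oldest live run.

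**Corollary 1.** *Assume (H1)–(H4). For all $N\ge2$ and $|\varphi|\le1$,*
$$\sup_n\mathbb E|\tilde\pi_n^N(\varphi)-\pi_n(\varphi)|\le cN^{-\theta/2}.$$

### 4.5. Sharpness

**Theorem 3.** *Let $\chi$ be any sensor and let $0<\Gamma<C(\chi)$. There is a model using $\chi$ and satisfying (H1) with $\rho=e^{-\Gamma/2}$ such that, for some $c>0$:*

*(i) any $N_n\le e^{cn}$ particles fail;*

*(ii) $\limsup_n e^{-cn}\,\mathbb E\,\sigma_n(\varphi)>0$ for some indicator function $\varphi$;*

*(iii) in the reversed model, $\mathbb E_\nu\|\pi_n^\nu-\pi_n\|_{TV}\not\to0$ for some $\nu$ with $d\nu/d\mu$ bounded.*

*The information rate of this model can be made arbitrarily close to $\Gamma$.*

**Theorem 4.** *Let $q\ge2$, $\Gamma>0$ and $0<\gamma<1+(\log q)/\Gamma$. There is a model with countable state space and $q$ observation values, satisfying (H1) with $\rho=e^{-\Gamma/2}$, on which any $N_n\le n^\gamma$ particles fail.*

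## 5. Proofs and auxiliary results

### Proofs for Section 4.2

**Proof of Lemma 1.** Put $r_j(y)=\prod_{i<j}r(y_i)$. By (H3), for any fixed path the function $y\mapsto\prod_{i<j}g(x_i,y_i)$ has norm at most $e^{j\theta D}$ in $L^\alpha(r_j^{1-\alpha}dy)$. Hölder's inequality, followed by Minkowski's inequality for the expectation defining $Q^y$, gives
$$\int_{\mathsf Y^j}\|Q^y\varphi\|_\alpha dy\le\Big(\iint|Q^y\varphi|^\alpha r_j^{1-\alpha}\,dy\,d\mu\Big)^{1/\alpha}\le e^{j\theta D}\big\|M^j|\varphi|\big\|_\alpha.\tag{3}$$

Let $\varphi\ge0$ have $\mu(\varphi)=1$. The sets $E=\{M^k\varphi>1/a_k\}$ and $F=\{\varphi>1/a_k\}$ have measure at most $a_k$, and
$$M^k\varphi\le1/a_k+1_EM^k(1_F\varphi).$$
The operator $1_EM^k1_F$ is a contraction on $L^1$ and $L^\infty$. By (H2) and Riesz–Thorin interpolation, its norm on $L^\alpha$ is at most $A'e^{-\Gamma k\min(\theta,1-\theta)}$.

The second inequality in (H3) says exactly that $\theta D<\Gamma\min(\theta,1-\theta)$. We may therefore fix $k$ so that (3) yields
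$$\int_{\mathsf Y^k}\|Q^y\varphi\|_\alpha dy\le\tfrac12\|\varphi\|_\alpha+B\|\varphi\|_1,\qquad B=e^{k\theta D}/a_k.$$
Since $\int\|Q^y\varphi\|_1dy\le\|\varphi\|_1$, iteration proves the first part of (2). For the second, (3) gives the bound $B$ when $j<k$, and each further block of length $k$ changes a bound $S$ into $S/2+B$. The proof for $L^y$ is the same, with $M^*$ in place of $M$. ∎

**Proof of Proposition 1.** The bound on $u_n$ is (2) for $L^y$. Given $Y_{0:p-1}$, the block $Y_{p:n-1}$ has density $\pi_p(Q^y1)$, which is the denominator of $h_{p,n}$. Since $\mathbb E\pi_p=\mu$, Jensen's inequality gives
$$\mathbb E\big[\pi_p(h_{p,n}^\alpha)^{1/\alpha}\big]\le\int\mathbb E\big[\pi_p((Q^y1)^\alpha)^{1/\alpha}\big]dy\le\int\|Q^y1\|_\alpha dy\le2B.$$
Jensen's inequality under the probability $h_{p,n}\pi_p$ gives $\mathbb E[h_{p,n}(X_p)^\theta\mid Y_{0:n-1}]\le\pi_p(h_{p,n}^\alpha)^{1/\alpha}$. ∎

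**Proof of Proposition 2.** *Step 1: a fixed fraction of the mass stays at bounded density.* Fix $n,k$ and put
$$u'=(M^*)^ku_n,\qquad R=\big(u'(X_{n+k})/u_n(X_n)\big)^{1/2}.$$
The quantity $\mathbb E\log u_n(X_n)=I(X_n;Y_{0:n-1})$ is finite, and it is nondecreasing in $n$ by stationarity. Given $X_{n:n+k-1}$, the block $Y_{n:n+k-1}$ is independent of all other signal and observation variables. The chain rule therefore gives
$$I(X_{n+k};Y_{0:n+k-1})\le I(X_{n+k};Y_{0:n-1})+I_k=\mathbb E\log u'(X_{n+k})+I_k.\tag{4}$$
Consequently $2\,\mathbb E\log R\ge-I_k$.

On the other hand, $\mathbb E[R\mid Y_{0:n-1}]=\mu(\sqrt{u_n}\,M^k\sqrt{u'})\le1$. For $T\ge1/a_k$, apply (H2) to $E=\{u_n>T\}$ and $F=\{u'>1/a_k\}$. This gives
$$\mathbb E[R\,1_E(X_n)\mid Y_{0:n-1}]=\mu\big(1_E\sqrt{u_n}\,M^k\sqrt{u'}\big)\le A'e^{-\Gamma k/2}+(a_kT)^{-1/2}.$$
With $T=e^{\Gamma k}/a_k$ we obtain $\mathbb E[R\exp(\Gamma k1_E(X_n)/2)]\le A'+2$. Jensen's inequality and the lower bound on $\mathbb E\log R$ now give
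$$\sup_n\mathbb P(u_n(X_n)>T)\le\frac{I_k+2\log(A'+2)}{\Gamma k}.\tag{5}$$
Since $\bar I<\Gamma$, the right side is below one for large $k$.

*Step 2: a zero–one law.* Extend the stationary process to all integer times. It is ergodic by (H1). Let $V_{m,j}$ be the $\mu$-density of the law of $X_j$ given $Y_{j-m:j-1}$, evaluated at $X_j$. Then $1/V_{m,j}$ is the likelihood ratio of the product of the marginals to the joint law of $(X_j,Y_{j-m:j-1})$. It is a positive martingale in $m$. Hence $V_{m,j}\to V_j\in(0,\infty]$ almost surely, and
$$\mathbb E[V_{m,j}/V_j]\le1.\tag{6}$$
By (5), $\mathbb P(V_0<\infty)>0$.

Use the notation of Step 1 with $n=m$ and $k=1$. The ratio $V_{m+1,1}/V_{m,0}$ has the law of $R^2R'$, where $R'=u_{m+1}(X_{m+1})/u'(X_{m+1})$. We have $\mathbb ER\le1$ and $\mathbb E[1/R']\le1$, while (4) gives $\mathbb E\log R'\le I_1$. By Fatou's lemma,
$$\mathbb E\big[1_{\{V_0<\infty\}}\log^+(V_1/V_0)\big]\le I_1+3.\tag{7}$$
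Thus $V_0<\infty$ implies $V_1<\infty$ almost surely. By stationarity the event $\{V_0<\infty\}$ is invariant, so it has probability one. Tightness follows, because $u_n(X_n)$ has the law of $V_{n,0}$.

*Step 3: the maximum.* By (7) and the ergodic theorem, $j^{-1}\log(V_j/V_0)$ converges almost surely in $[-\infty,\infty)$. The limit is zero because $(V_j)$ is stationary, positive and finite. Hence $n^{-1}\max_{0\le j\le n}\log^+V_j\to0$.

Apply this to the reversed model. Write $V^*_{m,p}$ and $V^*_p$ for the analogous variables obtained by conditioning on $Y_{p+1:p+m}$. By stationarity, $n^{-1}\max_{0\le p\le n}\log^+V_p^*\to0$ in probability. For $p<n$, with $f$ denoting densities of observations,
$$h_{p,n}(X_p)=V_p^*\cdot\frac{g(X_p,Y_p)}{f(Y_p)}\cdot\frac{V^*_{n-1-p,p}}{V^*_p}\cdot\frac{f(Y_p)f(Y_{p+1:n-1})}{f(Y_{p:n-1}\mid Y_{0:p-1})}.$$
The second factor is stationary in $p$ and has integrable logarithm, since $I_1<\infty$. The third has mean at most one by (6). So does the fourth, being a likelihood ratio. For each $\varepsilon>0$, the maximum over $p<n$ of each factor is therefore at most $e^{\varepsilon n}$ with probability tending to one. Since $\hat h_n\ge1$, the result follows. ∎

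### Proofs for Section 4.3

**Lemma 2.** *Assume (H1), and either $g>0$ or (H4). Fix $a>0$ and $T\ge1$. For each sufficiently large $\ell$ there is $\kappa\in(0,1]$ with the following property. Let $\varphi\in L^1(\mu)$ and $t>0$ satisfy $\mu(|\varphi|\ge t)\ge2a$. Let $u$ be a probability density with $\mu(u1_{u>T})\le1/8$. Then, for one of the choices $z=\pm\kappa t$,*
$$\int_{\mathsf Y^\ell}\|L^y(\varphi-zu)\|_1dy\le\|\varphi\|_1-\kappa t/2.$$
*The required size of $\ell$ depends only on $A,\rho,a,T$. Under (H4), $\kappa$ depends only on $a,T,\ell,J$.*

**Proof.** Changing signs if necessary, assume that $E=\{\varphi\ge t\}$ has measure at least $a$, and take $z=\kappa t$. Put $\mathcal H=\sigma(Y_{0:\ell-1},X_\ell)$ and
$$F=\{\mathbb P(X_0\in E\mid\mathcal H)<\kappa T\},\qquad F_0=\{\mathbb P(X_0\in E\mid X_\ell)<a/2\}.$$
By Chebyshev's inequality, $\mathbb P(F_0)\le4A^2\rho^{2\ell}/a^2\le1/(16T)$ for large $\ell$.

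Let $\mathbb P^0$ be the law of $(X_{0:\ell},Y_{0:\ell-1})$ under which the signal is unchanged and the observations are independent of it, and i.i.d. with density $g(x_0,\cdot)$ for a fixed $x_0$. It is equivalent to $\mathbb P$ on these variables. Events of small probability under either law thus have uniformly small probability under the other. Under (H4), both relative entropies are at most $\ell J$. In that case $\mathbb P(G)\le(\ell J+\log2)/\log(1/\mathbb P^0(G))$ for every event $G$, and likewise with the laws exchanged.

Now
$$\mathbb P(X_0\in E,\,F)\le\kappa T,\qquad \mathbb P^0(X_0\in E,\,F)\ge\tfrac a2\,\mathbb P^0(F\setminus F_0).$$
For small $\kappa$, chosen independently of $E$, it follows that $\mathbb P(F\setminus F_0)\le1/(16T)$. Hence $\mathbb P(F)\le1/(8T)$.

Let $v=u1_{u\le T}$. The negative part of $\mathbb E[(\varphi^+-zv)(X_0)\mid\mathcal H]$ is at most $zT1_F$. Therefore
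$$\mathbb E\big|\mathbb E[(\varphi^+-zv)(X_0)\mid\mathcal H]\big|\le\mu(\varphi^+)-7z/8+z/4.$$
The remaining part $-\varphi^--z(u-v)$ contributes at most $\mu(\varphi^-)+z/8$. The integral in the statement equals $\mathbb E|\mathbb E[(\varphi-zu)(X_0)\mid\mathcal H]|$, so the lemma follows. ∎

**Proof of Theorem 1.** For $w\in L^1(\mu)$, put $w_n=L^{Y_{0:n-1}}w/Z_n$ and
$$\Delta_n(w)=\mathbb E\|w_n-\mu(w_n)u_n\|_1=\mathbb E\Big|\mathbb E[w(X_0)\mid Y_{0:n-1},X_n]-\mathbb E[w(X_0)\mid Y_{0:n-1}]\Big|.$$
This is a seminorm bounded by $2\|w\|_1$. If $w=d\nu/d\mu$, Bayes' formula gives $\Delta_n(w)=\mathbb E_\nu\|\pi_n^\nu-\pi_n\|_{TV}$, a representation used by Baxendale, Chigansky and Liptser (2004).

First let $0\le w\le1$, so that $0\le w_n\le u_n$. Set
$$\delta_n=\min_{z\in\mathbb R}\|w_n-zu_n\|_1\le1.$$
Then $\Delta_n(w)\le2\,\mathbb E\delta_n$. Given $Y_{0:n-1}$, the next $\ell$ observations have density $\mu(L^yu_n)$, which is also the normalizer in the updates of $u_n$ and $w_n$. Hence, for $s\ge1$,
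$$\mathbb E\big[\|w_{n+\ell}-zu_{n+\ell}\|_s\mid Y_{0:n-1}\big]\le\int_{\mathsf Y^\ell}\|L^y(w_n-zu_n)\|_sdy,\tag{8}$$
and similarly for $u_{n+\ell}$ alone. In particular, $(\delta_n)$ is a supermartingale.

(i) Fix $\varepsilon\in(0,1)$ and $T\ge1$. Let $G_n$ be the event that $\delta_n\ge\varepsilon$ and $\mu(u_n1_{u_n>T})\le\varepsilon/8$. The minimizing $z$ lies in $[0,1]$, so $\varphi=w_n-zu_n$ satisfies $|\varphi|\le u_n$. On $G_n$,
$$\varepsilon\le\varepsilon/4+T\mu(|\varphi|\ge\varepsilon/4)+\varepsilon/8.$$
Lemma 2 applies with $t=\varepsilon/4$ and $a=\varepsilon/(4T)$. Together with (8), it gives
$$\mathbb E\delta_{n+\ell}\le\mathbb E\delta_n-(\kappa\varepsilon/8)\,\mathbb P(G_n).$$
Since $\mathbb E\delta_n$ converges, $\mathbb P(G_n)\to0$. Markov's inequality then gives
$$\limsup_n\mathbb P(\delta_n\ge\varepsilon)\le\frac8\varepsilon\sup_n\mathbb P(u_n(X_n)>T).$$
By Proposition 2, the right side vanishes as $T\to\infty$. Thus $\Delta_n(w)\to0$ for bounded $w$, and by approximation for all $w\in L^1(\mu)$.

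(ii) Choose $a$ and $T$ by $2a=(32B)^{-1/\theta}$ and $(16B)^\alpha T^{1-\alpha}=1/8$. Take $\ell$ and $\kappa$ from Lemma 2, with $\ell$ a multiple of $k$. Put $\beta=\kappa/(200B)$ and
$$[\varphi]=\|\varphi\|_1+\beta\|\varphi\|_\alpha,\qquad \mathcal N(\varphi)=\int_{\mathsf Y^\ell}[L^y\varphi]\,dy.$$
By (2), we always have $\mathcal N(\varphi)\le(1+2B\beta)[\varphi]$. Call $\varphi$ *peaked* if $\|\varphi\|_\alpha\ge16B\|\varphi\|_1$. For such functions, (2) gives
$$\mathcal N(\varphi)\le\|\varphi\|_1+\tfrac58\beta\|\varphi\|_\alpha\le\frac{1+10B\beta}{1+16B\beta}[\varphi].$$

Suppose that neither $\varphi$ nor the probability density $u$ is peaked. Hölder's and Markov's inequalities show that Lemma 2 applies with $t=\|\varphi\|_1/2$. The resulting $z$ has $|z|\le\|\varphi\|_1$. Using (2) for the $L^\alpha$ part, we get
$$\mathcal N(\varphi-zu)\le(1-\kappa/4+20B\beta)\|\varphi\|_1.$$

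The factors in the last two displays remain below one after multiplication by $1+2B\beta$. Thus there is $\varrho<1$ such that, in all cases,
$$\min_z\mathcal N(\varphi-zu)\cdot\mathcal N(u)\le\varrho^2[\varphi][u].$$
Let $S_n=([u_n]\min_z[w_n-zu_n])^{1/2}$. By (8) and the Cauchy–Schwarz inequality, $\mathbb E[S_{n+\ell}\mid Y_{0:n-1}]\le\varrho S_n$. Also $S_0\le2$ and $\delta_n\le\sqrt{\delta_n}\le S_n$. Since $\mathbb E\delta_n$ is nonincreasing,
$$\Delta_n(w)\le4\varrho^{\lfloor n/\ell\rfloor}\qquad(0\le w\le1).\tag{9}$$

For a general density $w$, truncation at level $t$ gives
$$\Delta_n(w)\le4t\varrho^{\lfloor n/\ell\rfloor}+2\|w\|_\alpha^\alpha t^{1-\alpha}.$$
Taking $t=\|w\|_\alpha\varrho^{-\lfloor n/\ell\rfloor/\alpha}$ completes the proof. ∎

### Proofs for Section 4.4

The next lemma needs none of (H1)–(H4). It combines the usual martingale decomposition with a truncation in the manner of Chatterjee and Diaconis (2018). Write $W_p=Z_p^N/Z_p$.

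**Lemma 3.** *(a) For any $\theta\in(0,1]$, $t\in(0,\infty]$, $\varepsilon>0$ and $|\varphi|\le1$,*
$$\mathbb P\big(|W_n\pi_n^N(\varphi)-\pi_n(\varphi)|>\varepsilon\big)\le\frac4\varepsilon\bigg[\mathbb P(\hat h_n>t)+\Big(\frac8{N^\theta}\sum_{p=0}^n\mathbb E\big[(h_{p,n}(X_p)\wedge t)^\theta\big]\Big)^{\frac1{1+\theta}}\bigg].$$

*(b) If $\hat h_n/N_n\to\infty$ in probability, then $N_n$ particles fail.*

**Proof.** We use two filtrations. First, given $Y_{0:p-1}$ and the particles up to time $p$, the observation $Y_p$ has density $\pi_p(g(\cdot,y))$. Since $\pi_p^N(g(\cdot,y))$ integrates to one in $y$, the sequence $(W_p)$ is a nonnegative supermartingale with $W_0=1$.

Second, condition on the whole observation sequence $Y$. Let $\Pi_p$ be the law of $X_{0:p}$ given $Y_{0:p-1}$, and let $\Pi_p^N$ be the empirical measure of the ancestral lines at time $p$. Given $Y$ and the earlier generations, these lines are i.i.d. with some law $m_p$, and $W_p$ is known. For a bounded path function $F$, which may depend on $Y$, set
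$$F_p(x_{0:p})=\int F(x_{0:n})\prod_{i=p}^{n-1}\frac{g(x_i,Y_i)}{\lambda_i}M(x_i,dx_{i+1}),\qquad U_p=W_p\Pi_p^N(F_p),$$
and $U_{-1}=\Pi_n(F)$. The definition of the algorithm gives $W_pm_p(F_p)=U_{p-1}$. Hence $(U_p)$ is a martingale given $Y$. Applied at horizon $p$, this also yields the usual unbiasedness identities
$$\mathbb E[W_p\Pi_p^N(G)\mid Y]=\mathbb E[W_pm_p(G)\mid Y]=\Pi_p(G),\qquad G\ge0.\tag{10}$$
Let $\mathcal B_t$ be the set of paths with $h_{p,n}(x_p)\le t$ for all $p\le n$.

(a) Take $F=\varphi(x_n)1_{\mathcal B_t}$. By (10), replacing $\varphi(x_n)$ by $F$ changes the error by a variable of mean absolute value at most $2\,\mathbb P(\hat h_n>t)$. Markov's inequality at level $\varepsilon/2$ gives the first term of the bound.

We have $|F_p|\le h_{p,n}(x_p)\wedge t$. For $K>0$, put
$$\Sigma=\sum_{p=0}^n1_{\{W_p\le K\}}W_p(\Pi_p^N-m_p)(F_p).$$
By the maximal inequality for $(W_p)$, this equals $U_n-U_{-1}$ outside an event of probability $1/K$. Given $Y$, it is a sum of $N(n+1)$ martingale differences. For such sums, $\mathbb E|\sum d_i|^{1+\theta}\le2\sum\mathbb E|d_i|^{1+\theta}$ [von Bahr and Esseen (1965)]. Using (10), we obtain
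$$\mathbb E|\Sigma|^{1+\theta}\le\frac{8K^\theta}{N^\theta}\sum_p\mathbb E\big[W_pm_p(|F_p|^{1+\theta})\big]\le\frac{8K^\theta}{N^\theta}\sum_p\mathbb E\big[(h_{p,n}(X_p)\wedge t)^\theta\big].$$
Apply Markov's inequality at level $\varepsilon/2$, and choose $K$ so that the resulting bound equals $1/K$. This gives the second term.

(b) Take $F=1$ and $t>1$. Suppose that some ancestral line lies outside $\mathcal B_{t^2N}$. Then $U_p\ge t^2W_p$ for some $p$, so either $U_p\ge t$ or $W_p\le1/t$. The maximal inequality and optional stopping give
$$\mathbb P\big(\max_pU_p\ge t\big)\le\frac1t,\qquad \mathbb P\big(\min_{p\le n}W_p\le1/t,\ W_n>\varepsilon\big)\le\frac1{t\varepsilon}.$$
If all lines lie in $\mathcal B_{t^2N}$, then $W_n=W_n\Pi_n^N(\mathcal B_{t^2N})$. By (10),
$$\mathbb P(W_n>\varepsilon)\le\frac1t+\frac1{t\varepsilon}+\frac1\varepsilon\,\mathbb P(\hat h_n\le t^2N).$$
Let $n\to\infty$ and then $t\to\infty$. ∎

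**Proof of Theorem 2.** For $|\varphi|\le1$,
$$|\pi_n^N(\varphi)-\pi_n(\varphi)|\le|W_n\pi_n^N(\varphi)-\pi_n(\varphi)|+|W_n-1|.$$
It is therefore enough to apply Lemma 3(a) to $\varphi$ and to $1$. For (i), take $\theta=1$ and $t=e^{\varepsilon n/2}$, and use Proposition 2. For (ii), take $t=\infty$ and use Proposition 1. ∎

**Proof of Proposition 3.** For $p<n$, put
$$e_{p,n}=\frac{\psi_{p,n}(X_p)}{h_{p,n}(X_p)}=\mathbb E[\varphi(X_n)\mid X_p,Y_{0:n-1}]-\pi_n(\varphi).$$
The conditional expectation equals $\mathbb E[M\varphi(X_{n-1})\mid X_p,Y_{p+1:n-1}]$. Let $\Delta^*$ denote $\Delta$ for the reversed model. Reading time backward from $n-1$, this expectation is within $L^1$ distance $\Delta^*_{n-1-p}(M\varphi)$ of a function of $Y_{p+1:n-1}$. Its conditional mean given $Y_{0:n-1}$ is $\pi_n(\varphi)$. Hence, in any stationary model,
$$\mathbb E\,\pi_p(|\psi_{p,n}|)=\mathbb E|e_{p,n}|\le2\Delta^*_{n-1-p}(M\varphi).\tag{11}$$

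Since $\alpha>2$, the number $s=1/(2\theta)$ is below one. Interpolate between $L^1(\pi_p)$ and $L^\alpha(\pi_p)$, use $|\psi_{p,n}|\le h_{p,n}$, and apply Hölder's inequality and Proposition 1. This gives
$$\mathbb E\big[\pi_p(\psi_{p,n}^2)^{1/2}\big]\le\big(\mathbb E\,\pi_p(|\psi_{p,n}|)\big)^{1-s}(2B)^s.$$
By (11) and (9) for the reversed model, the right side decays geometrically in $n-p$. Finally, $\sigma_n(\varphi)\le1+\sum_{p<n}\pi_p(\psi_{p,n}^2)^{1/2}$. ∎

**Proof of Corollary 1.** Suppose that the reported run began at time $p$. Then $n-p<2m$, and either $p=0$ or $n-p\ge m$. Let $\tilde\pi_n$ be the exact filter started from $\mu$ at time $p$. Given $Y_{0:p-1}$, the model restarts from $u_p\mu$. Theorem 1(ii) and Proposition 1 therefore give $\mathbb E\|\tilde\pi_n-\pi_n\|_{TV}\le ce^{-m/c}$.

By stationarity, Theorem 2(ii) applies to the restarted run; its proof also covers a run of length zero, with $1$ in place of $n$. Integrating the tail bound over $\varepsilon\in(0,2)$ gives
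$$\mathbb E|\tilde\pi_n^N(\varphi)-\tilde\pi_n(\varphi)|\le ca\log(2+1/a),\qquad a=(m/N^\theta)^{1/(1+\theta)}.$$
Since $\theta<1$, both errors are at most $cN^{-\theta/2}$. ∎

### Proofs for Section 4.5

**Proof of Theorem 3.** Choose a finitely supported input law $\eta$ whose mutual information $I$ with the sensor output exceeds $\Gamma$. By mixing $\eta$ with a point mass, $I$ can be made as close to $\Gamma$ as desired. Put $b=e^{-\Gamma}$, and let $\varepsilon>0$ be chosen below.

*The signal.* For each $j\ge0$, cut $[0,1]$ at the points of a Poisson process of rate $\varepsilon b^{-j}$, and label the resulting intervals independently with law $\eta$. Call this labelled partition $\omega_j$, and take the partitions independent. A state is a sequence $\omega=(\omega_j)_{j\ge0}$, and $\mu$ is the law just described.

A transition draws $\tau$ uniformly from $[0,1-b]$ and replaces $\omega$ by
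$$\omega'_j(t)=\omega_{j+1}(\tau+bt),\qquad t\in[0,1],\ j\ge0.$$
This preserves $\mu$ for each value of $\tau$. Let $H(\omega)$ be the label of $\omega_0$ at $0$.

If $X_0=\omega$, then $X_k$ consists of the partitions $\omega_j$, $j\ge k$, restricted to $\Lambda_k=[t_k,t_k+b^k]$ and rescaled. Here $t_k=\sum_{i<k}b^i\tau_i$, and the intervals $\Lambda_k$ are nested. The labels $H(X_k)=\omega_k(t_k)$ are i.i.d. with law $\eta$. Hence the observations are i.i.d. with density $r=\sum_s\eta(s)\chi(s,\cdot)$, and $\bar I=I$.

*The spectral gap.* Let $\mu(\varphi)=0$ and $\|\varphi\|_2=1$. Then $\|M^k\varphi\|_2^2=\mathbb E[\varphi(X_k)\varphi(X_k')]$, where the two chains start from the same $\omega$ and move independently. Condition on $t_k,t_k'$, and suppose that the two intervals are separated by a gap of length $z>0$.

Let $F$ be the event that some $\omega_j$, $j\ge k$, has no cut point in the gap. This event is independent of $X_k$, and also of $X_k'$. Given its complement, $X_k$ and $X_k'$ are independent with law $\mu$. By the Cauchy–Schwarz inequality, the conditional expectation of the product is at most
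$$\mathbb P(F\mid t_k,t_k')\le\sum_{j\ge k}\exp(-\varepsilon b^{-j}z).$$
When the intervals meet, it is at most one. For $k\ge1$, the density of $t_k$ is at most $1/(1-b)$. Integration gives
$$\|M^k\varphi\|_2^2\le\frac2{1-b}\Big(b^k+\sum_{j\ge k}\frac{b^j}\varepsilon\Big).$$
Thus (H1) holds with $\rho=\sqrt b$.

*The initial state nearly determines a short list of label sequences.* Choose a point $z\in b^n\mathbb Z\cap[0,1]$ and nonnegative integers $m_0,\dots,m_{n-1}$ with sum at most $2\varepsilon n$. Let $s_j$ be the label of the interval of $\omega_j$ lying $m_j$ places to the left of the one containing $z$, when these intervals exist. Let $\mathcal L_n(\omega)$ be the set of sequences $(s_j)_{j<n}$ obtained in this way.

Fix $\Gamma<R_1<R_2<I$. For $\varepsilon$ small enough and all large $n$,
$$|\mathcal L_n(\omega)|\le(b^{-n}+1)\binom{n+\lfloor2\varepsilon n\rfloor}n\le e^{nR_1}.$$
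The interval $\Lambda_n$ contains a point of $b^n\mathbb Z$. The numbers of cut points of $\omega_j$ in $\Lambda_j$ are i.i.d. Poisson variables of mean $\varepsilon$. Hence $(H(X_j))_{j<n}\in\mathcal L_n(X_0)$ with probability tending to one.

Let $G_n$ be the event that
$$\prod_{j<n}\frac{\chi(s_j,Y_j)}{r(Y_j)}\ge e^{nR_2}\quad\text{for some }s\in\mathcal L_n(X_0).$$
The law of large numbers gives $\mathbb P(G_n)\to1$. Under the product of the marginal laws of $X_0$ and $Y_{0:n-1}$, Markov's inequality and a union bound show that $G_n$ has probability at most $e^{-n(R_2-R_1)}$. The density of the joint law with respect to this product is $h_{0,n}$. With $c=(R_2-R_1)/3$, we obtain
$$\mathbb P\big(h_{0,n}(X_0)\le e^{2cn}\big)\le\mathbb P(G_n^c)+e^{-cn}\longrightarrow0.\tag{12}$$
Lemma 3(b) now proves (i).

*Persistence of the initial state.* By (12) and $\mathbb E[1/h_{0,n}(X_0)]\le1$, we have
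$$I(X_0;Y_{0:n-1})=\mathbb E\log h_{0,n}(X_0)\ge cn$$
for large $n$. Suppose that $\mathbb E|e_{0,n}|\to0$ for each of the finitely many functions $\varphi=1_{\{H=s\}}$. Continuity of entropy on a finite simplex would then give
$$I(X_0;Y_n\mid Y_{0:n-1})\le I(X_0;H(X_n)\mid Y_{0:n-1})\longrightarrow0.$$
By the chain rule, this contradicts the linear lower bound.

Thus, for one such $\varphi$ and some $\delta>0$, we have $\mathbb P(|e_{0,n}|\ge\delta)\ge2\delta$ along a subsequence. By (11), $\Delta_n^*(M\varphi)\not\to0$. This proves (iii), with $d\nu/d\mu$ proportional to $M\varphi$.

Along the same subsequence, the event $F_n=\{|e_{0,n}|\ge\delta,\ h_{0,n}(X_0)>e^{2cn}\}$ eventually has probability at least $\delta$. Moreover,
$$\sigma_n^2(\varphi)\ge\mathbb E\big[h_{0,n}(X_0)e_{0,n}^2\mid Y_{0:n-1}\big]\ge\delta^2e^{2cn}\,\mathbb P(F_n\mid Y_{0:n-1}).$$
Hence $\mathbb E\sigma_n(\varphi)\ge\delta^2e^{cn}$ for these $n$, which proves (ii). ∎

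**Proof of Theorem 4.** Put $b=e^{-\Gamma}$. Fix an integer $m\ge1$ and let $\varepsilon=(b/(2q))^m$. Let $(O_j)$ be the stationary chain on $\{0,1\}$ which moves to $1$ with probability $b$ from state $1$, and with probability $\varepsilon$ from state $0$. Independently, let $(\ell_j)$ be i.i.d. uniform letters in $\{0,\dots,q-1\}$.

Let $X_j$ be the word $\ell_j\ell_{j+1}\cdots$, stopped just before the first $i\ge j$ with $O_i=0$. This is a stationary Markov chain: a nonempty word loses its first letter, and the empty word $\varnothing$ is replaced by a fresh, possibly empty, word. The observation $Y_j=O_j\ell_j$ is a function of $X_j$.

*The spectral gap.* Let $\mu(\varphi)=0$ and $\|\varphi\|_2=1$. Words longer than $k$ contribute at most $b^k$ to $\|M^k\varphi\|_2^2$. On words of length $l\le k$, which have total mass $O(b^l)$, we have $M^k\varphi=M^{k-l}\varphi(\varnothing)$. Given $O_j$, the word $X_j$ is independent of $O_0$, and the two-state chain has second eigenvalue $b-\varepsilon$. Hence $M^j\varphi(\varnothing)=O(b^j)$, uniformly in $\varphi$. Summing over $l$ gives $\|M^k\varphi\|_2^2=O(b^k)$, which is (H1).

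*Large values of $h$.* Call a word *$j$-marked* if it has length $k=mj$ and its letters in positions $m,2m,\dots,jm$ are nonzero. Suppose that $X_p$ is such a word and $p+k<n$.

A nonzero observation reveals that $O=1$. Each block of $m$ letters after the first is preceded by a nonzero observation and ends with one. It is produced either with $O=1$ throughout or through a transition from $0$ to $1$. Its conditional probability given the earlier observations is therefore at most
$$(b/q)^m+m\varepsilon\le2(b/q)^m.$$
Given $X_p$, the observations $Y_{p:p+k}$ are determined and $O_{p+k}=0$. The probability of the later observations given $O_{p+k}=0$ is at least $\varepsilon$ times their probability given $O_{p+k}=1$. It follows that
$$h_{p,n}(X_p)\ge\varepsilon\big[2(b/q)^m\big]^{-(j-1)}.\tag{13}$$

Given the variables $(O_i,\ell_i)_{i<p}$, the word $X_p$ is $j$-marked with probability at least $\varepsilon(1-b)(b^m/2)^j$. This event depends only on times $p,\dots,p+k$. For $\delta\in(0,1)$, take
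$$j=\Big\lfloor\frac{(1-\delta)\log n}{m\Gamma+\log2}\Big\rfloor.$$
With probability tending to one, a $j$-marked word then occurs in one of the $\lfloor n/(k+1)\rfloor$ disjoint time slots. By (13), on this event $\hat h_n$ is at least a constant multiple of $n^{\gamma'}$, where
$$\gamma'=(1-\delta)\,\frac{m\Gamma+m\log q-\log2}{m\Gamma+\log2}.$$
Choose $m$ large and $\delta$ small, so that $\gamma'>\gamma$. Lemma 3(b) completes the proof. ∎
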